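\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\declaretheorem[name=Theorem,numberwithin=section]{theorem}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}
\declaretheorem[name=Proposition,sibling=theorem]{proposition}
\declaretheorem[name=Corollary,sibling=theorem]{corollary}
\declaretheorem[name=Definition,style=definition]{definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{{\normalfont[proof on page \pageref{#1}]}}

\title{Optimal Reconstruction Is Spatially Meaningful:\\ Sharp Thresholds for Emergent Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
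\maketitle

\begin{abstract}
Agents that learn to reconstruct an input through a discrete channel are expected to give similar meanings to similar messages. Ben Zion, Carmeli, Paradise and Belinkov named this property \emph{spatial meaningfulness}. They proved it for receivers that have normalized Lipschitz constant at most $(\sqrt2-1)/2\approx0.207$ and are \emph{non-degenerate}, meaning accurate on every input. We show that optimal agents need no accuracy assumption. For every bounded input distribution and every normalized Lipschitz bound below $\sqrt2$, all optimal protocols are spatially meaningful once messages are long enough. The constant $\sqrt2$ is best possible. We also find how long the messages must be. If $N$ balls of a suitable fixed radius cover the inputs, then $N^{2+o(1)}$ messages suffice, in any dimension, and order $N^2$ can be necessary. The same quadratic law governs the more basic requirement that two inputs with the same message be closer on average than two random inputs. This requirement was thought to hold at every optimum of the reconstruction game. We show that it can fail, and determine the number of messages that guarantees it, including the leading constant.
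\end{abstract}

\section{Introduction}

A language is easier to learn and to interpret when expressions that look alike refer to things that are alike. Research on emergent communication (EC) asks whether artificial agents arrive at such structure merely by cooperating. In the usual model, which goes back to Lewis \citep{lewis}, a sender observes an input and transmits a discrete message, and a receiver acts on it. The receiver may have to reproduce the input (\emph{reconstruction}) or to pick it out among distractors (\emph{discrimination}).

Ben Zion, Carmeli, Paradise and Belinkov \citep{bcpb} separated these two objectives mathematically. They proved two guarantees for reconstruction, and showed that discrimination offers neither.
\begin{description}
\item[Semantic consistency] With an unrestricted receiver, every optimal protocol explains part of the input variance, provided that some available protocol does \citep[Theorem 5.2]{bcpb}. This is meant to express that inputs sharing a message are closer than random inputs.
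\item[Spatial meaningfulness] Inputs with \emph{nearby} messages are closer than random inputs, provided that the receiver varies slowly and that its squared error on every input is at most a quarter of the input variance \citep[Theorem 6.1]{bcpb}.
\end{description}

The second guarantee is the one that concerns the geometry of the language. It assumes, however, that the agents succeed in the worst case, whereas training controls only an average. An optimal pair may ignore rare inputs, and on noisy high-dimensional data there may be no pair with the required accuracy.

In this paper, we derive spatial meaningfulness from the objective. We prove that \textbf{on a large enough channel, every optimal protocol is spatially meaningful, with no assumption on its loss}. The receiver's normalized Lipschitz bound may be \textbf{any number below $\sqrt2$}, almost seven times the earlier value, and the statement is false above $\sqrt2$. The earlier theorem, on finite message spaces, is a special case of our estimates.

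The required channel size is not the one that counting suggests. If $N$ balls cover the inputs, then $N$ messages can describe every input to within their radius. Yet \textbf{about $N^2$ messages are needed before the optimum is forced to be meaningful}. Below this size, it can be optimal to spend almost all messages on fine distinctions, and to leave one frequent message for inputs that have little in common.

This mechanism also affects the first guarantee. The variance criterion of \citep{bcpb} was introduced as a simplification of a criterion on pairs of inputs, but the two are different, and an optimal protocol can violate the pairwise one. We prove that the pairwise criterion does hold above a quadratic threshold, and we compute \textbf{the exact leading constant} of that threshold.

\section{Background and related work}

\subsection{Meaning in Lewis games}

Task success is a weak indicator of linguistic structure. Agents can solve their game with non-compositional protocols \citep{kottur}, or with protocols that also work on noise \citep{bouchacourt}. Topographic similarity \citep{brighton} is the standard empirical test of whether message distances track input distances. On the theoretical side, Rita et al.\ \citep{rita} decompose the Lewis objective into an information term and a co-adaptation term, and Kuci\'nski et al.\ \citep{kucinski} obtain compositionality from channel noise together with a suitable loss. More recently, Chauhan and Bera \citep{chauhan} describe what optimal rate-limited messages encode in cooperative control.

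The closest work is \citep{bcpb}, whose two theorems are, to our knowledge, the strongest earlier guarantees for the properties studied here. We take from it the model, the definitions, and the idea of comparing two inputs by passing through their reconstructions.

\subsection{Optimal quantization}

With unrestricted agents, reconstruction is $K$-means clustering \citep[Lemma 5.1]{bcpb}, also known as optimal quantization. Graf, Luschgy and Pag\`es \citep{glp08,glp12} study optimal quantizers through \emph{micro--macro inequalities}, which bound the gain from inserting a center and the cost of deleting one. For a fixed, sufficiently regular density in $\mathbb R^d$, they show that cells have probability of order $1/K$ and radius of order $K^{-1/d}$. This gives the pairwise criterion for large $K$, with a threshold that depends on the density and the dimension.

Our exchange arguments follow the same insertion and deletion principle, which also underlies local search for $K$-means \citep{kanungo}. We insert an entire cover at once, which makes the bounds independent of the dimension and of any density. We also preserve a Lipschitz constraint on the receiver, using Kirszbraun's extension theorem \citep{kirszbraun}. Our counterexamples are built from orthogonal vectors, a common device in lower bounds for clustering \citep{lee}.

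\section{Notation and task definitions}

\subsection{General notation}

The input is a random vector $X$ with compact support $\cX\subset\mathbb R^d$. We write $D$ for the diameter of $\cX$ and $\sigma^2=\Var[X]=\E\|X-\E X\|^2$, and assume $\sigma>0$. Independent copies $x_1,x_2$ of $X$ satisfy $\E\|x_1-x_2\|^2=2\sigma^2$. The \emph{covering number} $\cN(\eta)$ is the least number of closed balls of radius $\eta>0$ that cover $\cX$. It is always finite.

The message space $M$ is a set of $K\ge2$ points in a Euclidean space, with minimal distance $\eps_M$. The size of its largest ball of radius $\eps$ is
\[
\beta(\eps)=\max_{m\in M}\,\bigl|\{m'\in M:\|m'-m\|\le\eps\}\bigr|.
\]
The \emph{standard channel} $M_{q,L}$ consists of the strings of length $L$ over $q\ge2$ symbols, written as concatenated one-hot vectors. With $d_H$ the Hamming distance, it has
\begin{equation}\label{eq:channel}
K=q^L,\qquad \|m-m'\|^2=2d_H(m,m'),\qquad \eps_M=\sqrt2,\qquad \beta(\sqrt{2t})\le(qL)^t .
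\end{equation}

A \emph{sender}, or \emph{protocol}, is a measurable map $S:\cX\to M$. The \emph{class} of a message $m$ is $S^{-1}(m)$. Its probability is $p_m$, and its variance is $v_m=\Var[X\mid S(X)=m]$, with $v_m=0$ if $p_m=0$. A \emph{receiver} is a map $R:M\to\mathbb R^d$. We let receivers take values outside $\cX$, as the conditional means used in \citep{bcpb} do. We write $z_+=\max\{z,0\}$.

\subsection{Task definitions}

The loss of a pair $(S,R)$ on an input $x$ is $\ell(x)=\|R(S(x))-x\|^2$. A receiver is \emph{$k$-simple} if $\|R(m)-R(m')\|\le k\|m-m'\|$ for all $m,m'\in M$.

\begin{definition}
The \emph{unrestricted game} is to minimize $\E\ell(X)$ over all pairs $(S,R)$. For $k>0$, the \emph{$k$-simple game} is to minimize it over the pairs whose receiver is $k$-simple. A protocol is \emph{optimal} if it belongs to a minimizing pair. A feasible pair is \emph{$\Delta$-optimal} if its expected loss is within $\Delta$ of the minimum.
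\end{definition}

Both minima are attained. Indeed, projecting the receiver's outputs onto the compact set $\operatorname{conv}\cX$ preserves simplicity and does not increase the loss, and the best sender chooses a nearest output. A sender that minimizes the expected loss for a fixed receiver is \emph{synchronized} with it.

\section{Pairwise consistency: what a shared message reveals}

For $\eps\ge0$, define
\[
Q_S(\eps)=\E\Bigl[\|x_1-x_2\|^2\Bigm|\|S(x_1)-S(x_2)\|\le\eps\Bigr].
\]
The following conditions are Definition 3, Equation (1) and Definition 4 of \citep{bcpb}, respectively. Only the name of the second is ours.

\begin{definition}
A protocol $S$ is
\begin{itemize}
\item \emph{semantically consistent} if $\sum_m p_mv_m<\sigma^2$;
\item \emph{pairwise consistent} if $Q_S(0)<2\sigma^2$;
\item \emph{$\eps_0$-spatially meaningful}, for $\eps_0\ge\eps_M$, if $Q_S(\eps)<2\sigma^2$ for all $0<\eps\le\eps_0$.
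\end{itemize}
\end{definition}

The third condition implies the second, because $Q_S(\eps)=Q_S(0)$ for $\eps<\eps_M$. The first two are identified in \citep[Appendix C.1]{bcpb}, but they weight the classes differently. Given that two independent inputs share a message, that message is $m$ with probability proportional to $p_m^2$. The inputs are then independent draws from its class, so
\begin{equation}\label{eq:Q0}
Q_S(0)=2\,\frac{\sum_m p_m^2v_m}{\sum_m p_m^2}.
\end{equation}
Frequent messages therefore count more in $Q_S(0)$ than in the loss. The difference matters even at an optimum.

\begin{restatable}{proposition}{PropExample}\label{prop:example}\pf{pf:example}
There is an unrestricted game with $16$ inputs and two messages in which every optimal protocol is semantically consistent and none is pairwise consistent.
\end{restatable}

Theorem 5.2 of \citep{bcpb} is correct as stated, but its pairwise reading requires a further condition.

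\section{When are optimal protocols pairwise consistent?}

The condition we seek concerns only the size of the channel.
\begin{quote}
\emph{If $N$ balls cover the inputs, how many messages make every optimal protocol pairwise consistent?}
\end{quote}
All proofs are in Appendix~\ref{app:proofs}.

\subsection{Upper bound}

The agents can always give up $N$ messages and use them to name the centers of a cover. At an optimum, this trade cannot be profitable.

\begin{restatable}{lemma}{LemExchange}\label{lem:exchange}\pf{pf:exchange}
Let $S$ be optimal in the unrestricted game, and let $\cN(\eta)\le N\le K$. For every set $J$ of $N$ messages,
\[
\sum_{m\in M}p_m(v_m-\eta^2)_+\le\sum_{m\in J}p_m(\eta^2-v_m)_+ .
\]
\end{restatable}

Choosing the cheapest $J$ leads to a bound on $Q_S(0)$ that involves neither the dimension nor the diameter.

\begin{restatable}{theorem}{ThmPairwise}\label{thm:pairwise}\pf{pf:pairwise}
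Let $S$ be optimal in the unrestricted game, and let $\cN(\eta)\le N<K$. Then
\[
Q_S(0)\le\eta^2\left(1+\sqrt{1+\frac{(N-1)^2}{K-N}}\right).
\]
In particular, if $\eta=r\sigma$ with $0<r<1$, then $S$ is pairwise consistent whenever
\[
K>N+\frac{r^4}{4(1-r^2)}\,(N-1)^2 .
\]
\end{restatable}

\subsection{Lower bound}

Let $K_r(N)$ be the least $K_0$ with the following property: for all $K\ge K_0$ and all $X$ with $\cN(r\sigma)\le N$, in any dimension, every optimal protocol of the unrestricted game with $K$ messages is pairwise consistent. Theorem~\ref{thm:pairwise} determines this quantity to leading order.

\begin{restatable}{theorem}{ThmThreshold}\label{thm:threshold}\pf{pf:threshold}
For every $0<r<1$,
\[
\lim_{N\to\infty}\frac{K_r(N)}{N^2}=\frac{r^4}{4(1-r^2)} .
\]
\end{restatable}

The square arises as follows. Among classes of probability about $1/K$, a single class of probability $1/\sqrt K$ receives half of the weight in \eqref{eq:Q0}. If it consists of $N$ distant pieces of equal probability, then moving one piece to its own message gains about $1/(N\sqrt K)$, while freeing a message costs about $1/K$. The class is broken up only when $K$ reaches order $N^2$.

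\section{Spatiality without non-degeneracy}

We now turn to distinct but nearby messages. Fix $\eps_0\ge\eps_M$ and write the simplicity constant as
\[
k=\lambda\sigma/\eps_0 .
\]
We call $\lambda$ the \emph{normalized Lipschitz bound}. In this notation, \citep[Theorem 6.1]{bcpb} takes $\lambda=\lambda_0:=(\sqrt2-1)/2$ and assumes \emph{non-degeneracy}: $\sup_x\ell(x)\le\sigma^2/4$ for every synchronized sender. It concludes that these senders are $\eps_0$-spatially meaningful.

We work instead with the \emph{excess loss} above a level $\eta^2$,
\[
E_\eta=\E\bigl(\ell(X)-\eta^2\bigr)_+ .
\]
Non-degeneracy makes $E_{\sigma/2}$ zero. We show that an excess of order $1/\sqrt K$ is harmless, and that optimality forces an excess of order $N/K$, up to factors that count messages in a ball.

\paragraph{The excess that can be tolerated.} The first step does not use optimality.

\begin{restatable}{lemma}{LemTransfer}\label{lem:transfer}\pf{pf:transfer}
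Let $S$ be any sender and $R$ any $k$-simple receiver. For $\eps,\eta\ge0$, put $A=\eta^2+\sqrt{K\beta(\eps)}\,E_\eta$. Then
\[
\sqrt{Q_S(\eps)}\le k\eps+2\sqrt A .
\]
If $R(m)=\E[X\mid S(X)=m]$ whenever $p_m>0$, then $Q_S(\eps)\le k^2\eps^2+2A$.
\end{restatable}

\paragraph{The excess at an optimum.} A simple receiver cannot change the meaning of one message freely, since it is tied to the meanings of nearby messages. We therefore clear $N$ rarely used balls of messages and place one center of the cover in each.

\begin{restatable}{lemma}{LemTail}\label{lem:tail}\pf{pf:tail}
Let $N=\cN(\eta)$ and $B=\beta(D/k)$. If $K\ge2NB$, every $\Delta$-optimal pair of the $k$-simple game satisfies
\[
E_\eta\le\Delta+\frac{2NB}{K}\,\eta^2 .
\]
If $K\ge N$, every optimal pair of the unrestricted game satisfies $E_\eta\le\eta^2N/K$.
\end{restatable}

\subsection{Results}

The two lemmas yield our main theorem.

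\begin{restatable}{theorem}{ThmMain}\label{thm:main}\pf{pf:main}
Let $0<\lambda<\sqrt2$ and $k=\lambda\sigma/\eps_0$. Choose any $r>0$ with $2r+\lambda<\sqrt2$, and put
\[
N=\cN(r\sigma),\qquad B=\beta(D/k),\qquad \gamma=\frac{(\sqrt2-\lambda)^2}{4r^2}-1>0 .
\]
Every optimal protocol of the $k$-simple game is $\eps_0$-spatially meaningful if
\begin{equation}\label{eq:main}
K>\max\bigl\{2NB,\ 4\gamma^{-2}N^2B^2\beta(\eps_0)\bigr\}.
\end{equation}
More generally, the sender of every $\Delta$-optimal pair is $\eps_0$-spatially meaningful if $K\ge2NB$ and
\begin{equation}\label{eq:robust}
2NB\sqrt{\frac{\beta(\eps_0)}{K}}+\frac{\Delta}{r^2\sigma^2}\sqrt{K\beta(\eps_0)}<\gamma .
\end{equation}
\end{restatable}

On the standard channel, $K$ is exponential in $L$, while $B$ and $\beta(\eps_0)$ are polynomial. Hence, for every $X$, every $\eps_0$ and every $\lambda<\sqrt2$, condition \eqref{eq:main} holds for all large $L$. Condition \eqref{eq:robust} also covers restricted sender classes and imperfect training, as long as they cost at most $\Delta$.

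The message length given by the theorem is asymptotically exact. Fix integers $q\ge2$ and $t\ge1$, and let $\eps_0=\sqrt{2t}$, which corresponds to Hamming distance $t$. Fix $\lambda$ and $r$ as in Theorem~\ref{thm:main}, and a diameter bound $\rho\ge3$. Let $L^*(N)$ be the least $L_0$ with the following property: for all $L\ge L_0$ and all $X$ with $\cN(r\sigma)\le N$ and $D\le\rho\sigma$, every optimal protocol of the $(\lambda\sigma/\eps_0)$-simple game on $M_{q,L}$ is $\eps_0$-spatially meaningful.

\begin{restatable}{theorem}{ThmLength}\label{thm:length}\pf{pf:length}
The length $L^*(N)$ is finite, and as $N\to\infty$,
\[
2\log_qN-O(1)\ \le\ L^*(N)\ \le\ 2\log_qN+O(\log\log N).
\]
The implied constants depend only on $q,t,\lambda,r,\rho$.
\end{restatable}

For comparison, a non-degenerate receiver can exist only if $L\ge\log_q\cN(\sigma/2)$, since its outputs are the centers of a cover. Taking $\lambda=\lambda_0$ and $r=1/2$, we see that at about twice this length, optimal agents no longer need the assumption.

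The lemmas have two further consequences.

\begin{restatable}{corollary}{CorRegions}\label{cor:regions}\pf{pf:regions}
Let $r,\lambda>0$, and let $R$ be $(\lambda\sigma/\eps_0)$-simple. A sender $S$ is $\eps_0$-spatially meaningful in each of the following cases.
\begin{enumerate}
\item[(a)] $2r+\lambda<\sqrt2$, and $\ell(x)\le r^2\sigma^2$ for all $x\in\cX$.
\item[(b)] $2r^2+\lambda^2<2$, the pair $(S,R)$ is optimal in the unrestricted game, and $N=\cN(r\sigma)$ satisfies
\[
K>\max\left\{N,\ \frac{4r^4N^2\beta(\eps_0)}{(2-\lambda^2-2r^2)^2}\right\}.
\]
\end{enumerate}
\end{restatable}

Case (a) is the argument of \citep{bcpb} with its constants left free, and $r=1/2$, $\lambda=\lambda_0$ recovers their theorem. Our last result shows that the constant $\sqrt2$ in Theorem~\ref{thm:main} and both regions in Corollary~\ref{cor:regions} are best possible, up to their boundaries.

\begin{restatable}{theorem}{ThmSharp}\label{thm:sharp}\pf{pf:sharp}
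Fix $q\ge2$, $\lambda>0$ and $0<r<1$. Let $M=M_{q,L}$ and $k=\lambda\sigma/\eps_M$.
\begin{enumerate}
\item[(a)] If $\lambda>\sqrt2$, there is a finitely supported $X$ such that, for all large $L$, the $k$-simple game has an optimal protocol that is not $\eps_M$-spatially meaningful.
\item[(b)] If $2r^2+\lambda^2>2$, there is an $N$ such that the following holds for all large $L$. For some $X$ with $\cN(r\sigma)\le N$ and $D\le3\sigma$, the unrestricted game has an optimal pair whose receiver is $k$-simple and whose sender is not $\eps_M$-spatially meaningful.
\item[(c)] If $2r+\lambda>\sqrt2$, then for all large $L$ there are an $X$ and a $k$-simple receiver whose unique synchronized sender has $\sup_x\ell(x)\le r^2\sigma^2$ and is not $\eps_M$-spatially meaningful.
\end{enumerate}
\end{restatable}

\section{Examples}

\subsection{A channel of practical size}

The experiments of \citep{bcpb} use $q=10$ and $L=4$, so $K=10^4$. For $r=1/2$, the condition of Theorem~\ref{thm:pairwise} is $(N-1)^2<48(K-N)$, which holds up to $N=670$. On this channel, every optimal protocol of the unrestricted game is pairwise consistent whenever $670$ balls of radius $\sigma/2$ cover the data.

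\subsection{Data with no non-degenerate receiver}

Let $e,u_1,\dots,u_H$ be orthonormal, with $H\ge\max\{4K,100\}$, and let $X$ be uniform on the $2H$ points $\pm0.8e+0.6u_i$. Then $\sigma^2=1-0.36/H$. By Lemma~\ref{lem:private} in the appendix, every pair of agents has expected loss at least $0.36(1-K/H)\ge0.27$, so no receiver is non-degenerate. On the other hand, $r=0.602$ satisfies $2r+\lambda_0<\sqrt2$ and $\cN(r\sigma)\le2$, and we have $D\le3\sigma$. At the original bound $\lambda_0$, every optimal protocol is therefore spatially meaningful once $L\ge L^*(2)$, a length that does not depend on $H$.

\subsection{Discrimination}

The discrimination game with unrestricted agents has no such threshold. Following the sign-folding example of \citep{bcpb}, let $X$ be uniform on $[-1,1]$, and let $S(x)$ report which of $K$ equal subintervals of $[0,1]$ contains $|x|$. The messages are equally likely, so $S$ is optimal for discrimination \citep[Corollary 5.4]{bcpb}. Every class has mean zero, so \eqref{eq:Q0} gives $Q_S(0)=2\sigma^2$ for every $K$.

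\section{Limitations}

Our guarantees concern finite message spaces and agents close to a global optimum. The optimization error allowed by \eqref{eq:robust} is of order $\sigma^2/\sqrt{K\beta(\eps_0)}$, and we do not show that training reaches this precision. The factor $B$ does not affect the leading term of the message length, but it can be large for short messages.

The lower bounds are worst-case, and most of them use a dimension that grows with the channel. For low-dimensional data, a smaller channel may suffice.

For the $k$-simple game, we have found the critical value of $\lambda$ and the exponent of $N$, but not the largest radius at which the cover may be taken. Radii with $2r+\lambda<\sqrt2$ work, and radii with $2r^2+\lambda^2>2$ do not. The range between them is open.

\section{Conclusion}

The reconstruction objective, together with a smooth receiver, produces spatially meaningful protocols on every sufficiently long standard channel. Accuracy on each input is not required, and the receiver only has to keep nearby messages closer than two random inputs are in root mean square. What is required is spare capacity: in the worst case, messages must be twice as long as those that merely name the balls of a cover.

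\appendix

\section{Constructions}

Throughout the appendices, distinct vectors named $e,e',e_g,u_j,u_{j,i}$ are orthonormal. For a function $Y$ of $X$, let
\[
U_S(Y)=\E\bigl\|Y-\E[Y\mid S(X)]\bigr\|^2 .
\]
This quantity is additive over orthogonal components of $Y$. Every pair satisfies $\E\ell\ge U_S(X)=\sum_mp_mv_m$, with equality exactly when $R$ outputs the class mean at each message of positive probability.

\subsection{Inputs with private directions}

The following lemma lets us identify global optima.

\begin{lemma}\label{lem:private}
Let $G_1,\dots,G_n\subseteq\cX$ be disjoint sets with probabilities $w_g>0$, and let $Y=\sum_ga_g\mathbf 1\{X\in G_g\}e_g$. Suppose that $w_ga_g^2\ge\tau\ge0$ for all $g$. For a protocol $S$, put
\[
h_g=\sum_{m:\,p_m>0}\frac{P(X\in G_g,\ S(X)=m)^2}{w_g\,p_m}.
\]
Then $0\le h_g\le1$, and
\[
U_S(Y)\ge\tau(n-K)+\sum_g(w_ga_g^2-\tau)(1-h_g).
\]
If $G_g$ is a single point $x$, then $h_g=w_g/p_{S(x)}$.
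\end{lemma}

\begin{proof}
Write $w_{gm}=P(X\in G_g,\ S(X)=m)$. Since $w_{gm}\le p_m$, we have $h_g\le1$. Since $w_{gm}\le w_g$, we have $\sum_gh_g\le\sum_m\sum_gw_{gm}/p_m\le K$. The coordinate of $Y$ along $e_g$ contributes $a_g^2(w_g-\sum_mw_{gm}^2/p_m)=w_ga_g^2(1-h_g)$ to $U_S(Y)$. Hence
\[
U_S(Y)=\tau\Bigl(n-\sum_gh_g\Bigr)+\sum_g(w_ga_g^2-\tau)(1-h_g),
\]
which gives the bound. The formula for a single point follows from the definition.
\end{proof}

\subsection{A frequent message with a vague meaning}\label{app:cloud}

Fix a message $m_0$, numbers $z_m\in[-1,1]$ for $m\in M$, parameters $0<p<1$, $a,s>0$ and $b\ge0$, and positive integers $n,H$. The input distribution has two parts.
\begin{itemize}
\item For each $m\ne m_0$ there is a \emph{background point} $z_me+ae_m$, of probability $w=(1-p)/(K-1)$.
\item With probability $p$, the input is drawn from the \emph{cloud}. It then equals $z_{m_0}e+su_j+bu_{j,i}$, with $(j,i)$ uniform on $\{1,\dots,n\}\times\{1,\dots,H\}$.
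\end{itemize}
The \emph{reference pair} sends each background point to its own message and reconstructs it exactly. It sends the cloud to $m_0$, which it decodes as $z_{m_0}e+\frac sn\sum_ju_j$. With $\tau=ps^2/n$, its expected loss is $\tau(n-1)+pb^2$.

\begin{lemma}\label{lem:cloud}
Suppose that $\tau<wa^2$. Every pair whose expected loss is at most that of the reference pair satisfies
\[
\frac{Q_S(0)}2\ge\frac{p^2\bigl(s^2(1-1/n)+b^2\bigr)}{p^2+(K-1)w^2}-O(1/H)
\]
as $H\to\infty$ with the other parameters fixed. The error term is uniform over these pairs.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:private} to the component of $X$ along the vectors $e_m$ and $u_j$. There are $K-1+n$ sets, namely the background points and the $n$ parts of the cloud with fixed $j$. This component contributes at least
\[
\tau(n-1)+(wa^2-\tau)\sum_{m\ne m_0}(1-h_m)
\]
to the expected loss. The component along the $u_{j,i}$ contributes at least $pb^2(1-K/(nH))$. This follows from the same lemma if $b>0$, and is trivial if $b=0$. Comparing with the reference pair gives
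\[
\sum_{m\ne m_0}(1-h_m)\le\frac{Kpb^2}{nH(wa^2-\tau)}=O(1/H).
\]
So the class of each background point has probability $w/h_m=w+O(1/H)$. For large $H$ this is less than $2w$. The background points then lie in $K-1$ different classes, which together contain cloud mass $O(1/H)$.

The one remaining class is the cloud with mass $O(1/H)$ removed. The norms of the inputs are bounded independently of $H$, so the variance of this class is within $O(1/H)$ of the variance of the cloud, which is $s^2(1-1/n)+b^2(1-1/(nH))$. Keeping only this class in the numerator of \eqref{eq:Q0} proves the claim.
\end{proof}

Suppose that $K\to\infty$ and $p\to0$ with $a,s,b$ fixed. The cloud is bounded and its probability vanishes, so, uniformly in $n$ and $H$,
\begin{equation}\label{eq:cloudvar}
\sigma^2=\Var_{m\sim\mathrm{Unif}(M)}[z_m]+a^2+o(1).
\end{equation}

\subsection{A slowly varying coordinate}

Fix $a>0$ and one of the $q$ symbols. For $m\in M_{q,L}$, let $c(m)$ be the number of occurrences of that symbol. Let $f(m)$ be $a^2(c(m)-L/q)$, clipped to $[-1,1]$. Then $|f(m)-f(m')|\le\min\{2,a^2d_H(m,m')\}$. By the central limit theorem, for uniform $m$ and $L\to\infty$, the value $f(m)$ converges in distribution to a uniform sign. Therefore
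\begin{equation}\label{eq:f}
|f(m)-f(m')|^2\le2a^2d_H(m,m'),\qquad \Var_{m\sim\mathrm{Unif}(M)}[f(m)]\to1 .
\end{equation}

\section{Proofs}\label{app:proofs}

\subsection{Pairwise consistency proofs}

\PropExample*
\begin{proof}\phantomsection\label{pf:example}
Give probability $1/20$ to each of $e_1,\dots,e_{15}$, and probability $1/4$ to $e_{16}/2$. Lemma~\ref{lem:private} with $\tau=1/20$ gives
\[
U_S(X)\ge\frac{14}{20}+\Bigl(\frac1{16}-\frac1{20}\Bigr)(1-h_{16}).
\]
A protocol that separates $e_{16}/2$ from the other points has $U_S(X)=\frac34\cdot\frac{14}{15}=\frac{14}{20}$. Every other protocol has $h_{16}<1$, so the separating protocols are exactly the optimal ones. We have
\[
\sigma^2=15\cdot\frac1{20}\cdot\frac{19}{20}+\frac1{16}\cdot\frac34=0.759375 .
\]
Thus $\sum_mp_mv_m=0.7<\sigma^2$, whereas \eqref{eq:Q0} gives $Q_S(0)/2=\frac9{10}\cdot\frac{14}{15}=0.84>\sigma^2$.
\end{proof}

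\LemExchange*
\begin{proof}\phantomsection\label{pf:exchange}
The optimal expected loss is $\sum_mp_mv_m$. Let $F=J\cup\{m:v_m>\eta^2\}$. Define a new receiver that outputs the centers of an $\eta$-cover on $J$, and the class means elsewhere. Define a new sender that agrees with $S$ when $S(x)\notin F$, and otherwise names a center within distance $\eta$ of $x$. The new expected loss is at most $\sum_{m\in F}p_m\eta^2+\sum_{m\notin F}p_mv_m$. By optimality,
\[
0\ge\sum_{m\in F}p_m(v_m-\eta^2)=\sum_{m\in M}p_m(v_m-\eta^2)_+-\sum_{m\in J}p_m(\eta^2-v_m)_+ .\qedhere
\]
\end{proof}

\ThmPairwise*
\begin{proof}\phantomsection\label{pf:pairwise}
Rescale the inputs so that $\eta=1$. Put $g_m=p_m(1-v_m)_+$, so that $0\le g_m\le p_m$. Let $J$ consist of $N$ messages with the smallest values of $g_m$. Put $\theta=\max_{m\in J}g_m$ and $p_*=\max_mp_m$. By Lemma~\ref{lem:exchange},
\begin{align*}
\sum_mp_m^2(v_m-1)
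&\le p_*\sum_mp_m(v_m-1)_+-\sum_mp_mg_m\\
&\le\sum_{m\in J}(p_*-p_m)g_m-\sum_{m\notin J}p_mg_m\ \le\ \theta(Np_*-1).
\end{align*}
The last step uses $g_m\le\theta$ on $J$ and $g_m\ge\theta$ outside $J$.

At least $K-N+1$ messages have $p_m\ge g_m\ge\theta$. At least $K-N$ of them differ from a fixed message of probability $p_*$. Hence
\[
1\ge p_*+(K-N)\theta,\qquad\sum_mp_m^2\ge p_*^2+(K-N)\theta^2 .
\]
Put $y=\theta\sqrt{K-N}$ and $\nu=(N-1)/\sqrt{K-N}$. The largest eigenvalue of
$\left(\begin{smallmatrix}0&\nu/2\\ \nu/2&-1\end{smallmatrix}\right)$
is $\mu=(\sqrt{1+\nu^2}-1)/2\ge0$. Therefore
\[
\theta(Np_*-1)\le\nu p_*y-y^2\le\mu(p_*^2+y^2)\le\mu\sum_mp_m^2 .
\]
By \eqref{eq:Q0}, $Q_S(0)\le2(1+\mu)=1+\sqrt{1+\nu^2}$, which is the first claim. The second follows because $r^2(1+\sqrt{1+\nu^2})<2$ is equivalent to $\nu^2<4(1-r^2)/r^4$.
\end{proof}

\ThmThreshold*
\begin{proof}\phantomsection\label{pf:threshold}
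The upper bound is Theorem~\ref{thm:pairwise}. For the lower bound, fix $0<c<r^4/(4(1-r^2))$ and put $\nu=c^{-1/2}$, so that $r^2(1+\sqrt{1+\nu^2})/2>1$. The largest eigenvalue of $\left(\begin{smallmatrix}1&\nu/2\\ \nu/2&0\end{smallmatrix}\right)$ has a positive eigenvector, which gives
\[
\max_{\zeta>0}\frac{\zeta^2+\nu\zeta}{1+\zeta^2}=\frac{1+\sqrt{1+\nu^2}}2 .
\]
By continuity, there are $0<\eta<r$, $0<\theta<1$ and $\zeta>0$ such that
\[
\Gamma:=\eta^2\,\frac{\zeta^2+\theta\nu\zeta}{1+\zeta^2}>1 .
\]
For large $N$, use the distribution of Appendix~\ref{app:cloud} with
\[
K=\lfloor cN^2\rfloor,\qquad n=N-2,\qquad p=\frac\zeta{\sqrt K},\qquad a=b=\eta,\qquad s^2=\frac{\theta\nu\eta^2}\zeta .
\]
Let $z_m=\pm\sqrt{1-\eta^2}$, with the signs split as evenly as possible. By \eqref{eq:cloudvar}, $\sigma\to1$ as $N\to\infty$. Two balls of radius $\eta$ cover the background, and $n$ more cover the cloud. So $\cN(r\sigma)\le N$ for large $N$.

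Moreover, $\tau/(wa^2)\to\theta\nu\sqrt c=\theta<1$, so Lemma~\ref{lem:cloud} applies to every optimal pair. Choosing $H$ large enough for each $N$, we get
\[
\frac{Q_S(0)}2\ge\frac{\zeta^2(s^2+\eta^2)}{\zeta^2+1}-o(1)=\Gamma-o(1).
\]
This exceeds $\sigma^2$ for large $N$. Hence $K_r(N)>\lfloor cN^2\rfloor$ for all large $N$, and $c$ was arbitrary.
\end{proof}

\subsection{Spatial meaningfulness proofs}

\LemTransfer*
\begin{proof}\phantomsection\label{pf:transfer}
Let $\mathcal C$ be the event $\|S(x_1)-S(x_2)\|\le\eps$, and write $\|p\|^2=\sum_mp_m^2$. Then $P(\mathcal C)\ge\|p\|^2\ge1/K$. By Cauchy--Schwarz, the density of the law of $x_1$ given $\mathcal C$, with respect to the law of $X$, satisfies
\[
\frac1{P(\mathcal C)}\sum_{m:\,\|m-S(x)\|\le\eps}p_m\le\frac{\sqrt{\beta(\eps)}\,\|p\|}{\|p\|^2}\le\sqrt{K\beta(\eps)}
\]
at every $x$. Since $\ell\le\eta^2+(\ell-\eta^2)_+$, it follows that $\E[\ell(x_1)\mid\mathcal C]\le A$. By symmetry, the same holds for $x_2$.

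Write $\hat x_i=R(S(x_i))$, so that
\[
x_1-x_2=(x_1-\hat x_1)+(\hat x_1-\hat x_2)+(\hat x_2-x_2).
\]
On $\mathcal C$, the middle term has norm at most $k\eps$. Minkowski's inequality, conditionally on $\mathcal C$, gives the first claim. If $R$ outputs the class means, condition also on the two messages. The middle term is then constant, and the outer terms are independent with mean zero. All cross terms vanish, which gives the second claim.
\end{proof}

We use Kirszbraun's theorem \citep{kirszbraun} in the following form. A $k$-Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to a $k$-Lipschitz map on the whole space.

\LemTail*
\begin{proof}\phantomsection\label{pf:tail}
Let $(S,R)$ be $\Delta$-optimal in the $k$-simple game. Let $\pi$ be the nearest-point projection onto $\operatorname{conv}\cX$, a set of diameter $D$. The map $\pi$ is $1$-Lipschitz and fixes $\cX$. We may therefore take the centers $y_1,\dots,y_N$ of an $\eta$-cover to lie in $\operatorname{conv}\cX$.

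\emph{Choosing the messages.} Let $W(m)=P(\|S(X)-m\|\le D/k)$. Every message lies in at most $B$ of these balls, so $\sum_mW(m)\le B$. Hence at least $K/2$ messages have $W(m)\le2B/K$. Among them, greedily choose $m_1,\dots,m_N$ at pairwise distances greater than $D/k$. This is possible because $j<N$ choices exclude at most $jB<K/2$ messages. Let $J$ be the set of messages within distance $D/k$ of some $m_j$. Then
\[
P(S(X)\in J)\le2NB/K .
\]

\emph{The new receiver.} Put $R'(m_j)=y_j$, and $R'(m)=\pi(R(m))$ for $m\notin J$. This partial map is $k$-Lipschitz. For two messages outside $J$, the bound is inherited from $R$. Any other two distinct messages in its domain are more than $D/k$ apart, while their images are at most $D$ apart. By Kirszbraun's theorem, $R'$ extends to a $k$-simple receiver on $M$.

\emph{The new sender.} If $S(x)\in J$ or $\ell(x)>\eta^2$, let $S'(x)=m_j$ for the least $j$ with $\|x-y_j\|\le\eta$. Otherwise let $S'(x)=S(x)$. The new loss $\ell'(x)$ is at most $\eta^2$ in the first case, and at most $\ell(x)$ in the second. Thus, for every $x$,
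\[
\ell(x)-\ell'(x)\ge(\ell(x)-\eta^2)_+-\eta^2\,\mathbf 1\{S(x)\in J\}.
\]
The left side has expectation at most $\Delta$, so $E_\eta\le\Delta+\eta^2P(S(X)\in J)$. This proves the first claim.

In the unrestricted game, let $J=\{m_1,\dots,m_N\}$ consist of the $N$ least likely messages, so that $P(S(X)\in J)\le N/K$. Define $R'$ and $S'$ by the same formulas. No extension is needed, and the last display gives the second claim.
\end{proof}

\ThmMain*
\begin{proof}\phantomsection\label{pf:main}
Condition \eqref{eq:main} implies $K\ge2NB$ and \eqref{eq:robust} with $\Delta=0$, so it suffices to prove the general statement. Let $\eta=r\sigma$ and $\eps\le\eps_0$. Since $\beta(\eps)\le\beta(\eps_0)$, Lemma~\ref{lem:tail} and \eqref{eq:robust} give
\[
\eta^2+\sqrt{K\beta(\eps)}\,E_\eta
\le\eta^2\left(1+2NB\sqrt{\frac{\beta(\eps_0)}K}+\frac\Delta{\eta^2}\sqrt{K\beta(\eps_0)}\right)<\eta^2(1+\gamma).
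\]
By Lemma~\ref{lem:transfer} and the definition of $\gamma$,
\[
\sqrt{Q_S(\eps)}<\lambda\sigma+2r\sigma\sqrt{1+\gamma}=\sqrt2\,\sigma .\qedhere
\]
\end{proof}

\ThmLength*
\begin{proof}\phantomsection\label{pf:length}
\emph{Upper bound.} Put $j=t\rho^2/\lambda^2\ge t$. Both $\eps_0$ and $D/k$ are at most $\sqrt{2j}$. By \eqref{eq:channel}, $B$ and $\beta(\eps_0)$ are at most $(qL)^j$. With $C=\max\{2,4\gamma^{-2}\}$, condition \eqref{eq:main} therefore holds if
\[
L-3j\log_q(qL)>2\log_qN+\log_qC .
\]
The left side is eventually increasing and tends to infinity, so $L^*(N)$ is finite. For a suitable constant $C'$ and large $N$, the inequality holds for all $L\ge2\log_qN+C'\log\log N$.

\emph{Lower bound.} Let $a=\min\{r/2,\lambda/(2\sqrt t)\}<1$. On $M_{q,L}$, with $L$ large, use the distribution of Appendix~\ref{app:cloud} with
\[
z_m=f(m),\qquad s=2,\qquad b=0,\qquad p=\frac1{\sqrt K},\qquad n=\bigl\lceil8\sqrt K/a^2\bigr\rceil .
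\]
By \eqref{eq:cloudvar} and \eqref{eq:f}, $\sigma^2\to1+a^2$, so $\sigma\ge1$ for large $L$. All squared distances are at most $8+a^2$, so $D\le3\le\rho\sigma$.

The reference receiver $R_0$ is $k$-simple. Indeed, $R_0(m)-f(m)e$ has norm at most $a$ for every $m$, including $m_0$, because $4/n\le a^2$. These vectors are orthogonal to each other and to $e$. So for $m\ne m'$,
\[
\|R_0(m)-R_0(m')\|^2\le2a^2d_H(m,m')+2a^2\le\frac{\lambda^2\sigma^2}t\,d_H(m,m')=k^2\|m-m'\|^2 .
\]
Hence every optimal pair of the $k$-simple game does at least as well as the reference pair. Also $\tau\le a^2/(2K)<wa^2$ once $p\le1/2$. Lemma~\ref{lem:cloud} applies, and its error term can be dropped because the distribution does not depend on $H$ when $b=0$. Every optimal protocol thus satisfies
\[
\frac{Q_S(0)}2\ge\frac{4(1-1/n)/K}{1/K+(1-p)^2/(K-1)}\longrightarrow2>1+a^2 .
\]
For large $L$ it is not pairwise consistent, and so it is not spatially meaningful.

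It remains to cover the support. Place $\lceil2/r\rceil+1$ equally spaced centers on the segment from $-e$ to $e$. Each background point is within $\sqrt{r^2/4+a^2}\le r\sigma$ of one of them. The cloud has $n$ points. Hence $\cN(r\sigma)\le C''q^{L/2}$ for a constant $C''$. For large $N$, the length $L=\lfloor2\log_q(N/C'')\rfloor$ is therefore less than $L^*(N)$.
\end{proof}

\CorRegions*
\begin{proof}\phantomsection\label{pf:regions}
Let $\eta=r\sigma$ and $\eps\le\eps_0$. In case (a), $E_\eta=0$, and Lemma~\ref{lem:transfer} gives $\sqrt{Q_S(\eps)}\le(\lambda+2r)\sigma<\sqrt2\,\sigma$. In case (b), the receiver outputs the class means. The second parts of Lemmas~\ref{lem:transfer} and~\ref{lem:tail} give
\[
\frac{Q_S(\eps)}{\sigma^2}\le\lambda^2+2r^2+2r^2N\sqrt{\frac{\beta(\eps_0)}K}<2 .\qedhere
\]
\end{proof}

\ThmSharp*
\begin{proof}\phantomsection\label{pf:sharp}
\emph{(a)} For $j\ge2$, let $X_j$ be uniform on the points
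\[
\xi_y=e_y+\frac{(-1)^{y_1+\dots+y_j}}{\sqrt{j-1}}\,e,\qquad y\in\{0,1\}^j .
\]
Its variance and squared diameter are
\[
\sigma_j^2=\frac j{j-1}-2^{-j},\qquad D_j^2=\frac{2(j+1)}{j-1},
\]
and $\|\xi_y-\xi_{y'}\|=D_j$ when $y,y'$ differ in one position. For $L\ge j$, identify $\{0,1\}^j$ with a subset of $M_{q,L}$ by padding with a fixed suffix, and let $S(\xi_y)=y$. Each used message has $j$ used neighbors, so
\[
Q_S(\eps_M)=\frac j{j+1}\,D_j^2=\frac{2j}{j-1}=:Q_j>2\sigma_j^2 .
\]
Since $D_j/\sigma_j\to\sqrt2$, we can fix $j$ with $D_j\le\lambda\sigma_j$. Every receiver with values in the support is then $k$-simple. One of these receivers has $R(y)=\xi_y$ for all $y$, and hence zero loss. So $S$ is optimal for every $L\ge j$.

\emph{(b)} Choose $0<\eta<r$ with $2(1-\eta^2)<\lambda^2$, and put $c=\sqrt{1-\eta^2}$. In the notation of (a), let $\bar\sigma^2=c^2\sigma_j^2+\eta^2$, which tends to $1$ as $j\to\infty$. Fix $j$ large and $0<a\le\eta$ small, so that
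\begin{equation}\label{eq:choices}
\eta<r\bar\sigma,\qquad cD_j+2a<\lambda\bar\sigma,\qquad c^2D_j^2+2\eta^2<9\bar\sigma^2 .
\end{equation}
Let $N=2^j$, and fix any $L>j$. Spread probability $1-\delta$ uniformly over the $NH$ points $c\xi_y+\eta u_{y,i}$, with $1\le i\le H$. Spread probability $\delta$ uniformly over the $K-N$ points $c\xi_{(0,\dots,0)}+ae_m$, with $m\in M\setminus\{0,1\}^j$. Let $S$ send points of the first kind to $y$ and points of the second kind to $m$. Let $R$ output the class means.

Given $\delta>0$, take $H$ so large that $\eta/\sqrt H\le a$ and
\[
\tau:=\frac{(1-\delta)\eta^2}{NH}\le\frac{\delta a^2}{K-N}.
\]
Apply Lemma~\ref{lem:private} to the directions $u_{y,i}$ and $e_m$, with each of the $NH+K-N$ points as its own set. It shows that every pair has expected loss at least $\tau(NH-N)=(1-\delta)\eta^2(1-1/H)$. The pair $(S,R)$ attains this value, so it is optimal.

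Now let $\delta\to0$ and $H\to\infty$, subject to the conditions above. Then
\[
\sigma^2\to\bar\sigma^2,\qquad Q_S(\eps_M)\to c^2Q_j+2\eta^2>2\bar\sigma^2 ,
\]
so $S$ is eventually not $\eps_M$-spatially meaningful. The $N$ balls of radius $\eta$ about the points $c\xi_y$ cover the support. Any two outputs of $R$ are at most $cD_j+2a$ apart, and $D^2\le c^2D_j^2+2\eta^2$. By \eqref{eq:choices}, eventually $\cN(r\sigma)\le N$, the receiver is $k$-simple, and $D\le3\sigma$.

\emph{(c)} Choose $0<\lambda'<\lambda$ with $2r+\lambda'>\sqrt2$. Then choose $a>0$ with $4a^2+\lambda'^2\le\lambda^2$ and $2(1+a^2)<(2r+\lambda')^2$. Fix a message $m_0$, and define
\[
R(m)=f(m)e+ae_m+\lambda'\,\mathbf 1\{m\ne m_0\}\,e',\qquad
\xi_m=\begin{cases}R(m)+re',&m\ne m_0,\\ R(m)-re',&m=m_0.\end{cases}
\]
For $1\le i\le L$, let $m_i$ be a message that differs from $m_0$ exactly in position $i$. Give probability $L^{-3/2}$ to $\xi_{m_0}$ and probability $L^{-2}$ to each of $\xi_{m_1},\dots,\xi_{m_L}$. Spread the rest uniformly over the other points $\xi_m$, each of which gets at most $2/K$ for large $L$.

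By \eqref{eq:f}, $\sigma^2\to1+a^2$, so $\sigma\ge1$ for large $L$. Also $\|R(m)-R(m')\|^2\le(4a^2+\lambda'^2)\,d_H(m,m')$, so $R$ is $k$-simple. We have $\|\xi_m-R(m)\|^2=r^2$, and $\|\xi_m-R(m')\|^2\ge r^2+2a^2$ for $m'\ne m$. The unique synchronized sender is therefore $S(\xi_m)=m$, and its loss is $r^2\le r^2\sigma^2$ on every input.

Consider the event that two independent messages are within distance $\eps_M$. The pairs consisting of $m_0$ and one of $m_1,\dots,m_L$ contribute probability $2L^{-5/2}$. Equal pairs among $m_0,\dots,m_L$ contribute $2L^{-3}$. All remaining pairs involve some other message, and contribute at most $4\beta(\eps_M)/K\le4qL/q^L$. The first kind thus has conditional probability tending to $1$, and its inputs are at least $2r+\lambda'$ apart. Hence
\[
\liminf_{L\to\infty}Q_S(\eps_M)\ge(2r+\lambda')^2>2(1+a^2)=\lim_{L\to\infty}2\sigma^2 .\qedhere
\]
\end{proof}

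\end{document}
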